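# The Entropy Cost of Small Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Williamson showed that a maximum entropy function can be represented by a Bayesian network built on a triangulation of the constraint graph. When that network is too large, one may maximise entropy over smaller networks instead. I determine how much entropy is then lost in the worst case. Suppose that each variable has $K$ values, that the constraints are linear and must be met exactly, and that one may use any triangulated network, hidden variables allowed, with at most $K^w$ table entries. For every constraint graph the worst-case loss is $(\rho_w+o(1))\log K$ as $K\to\infty$. Here $\rho_w$ is a fractional version of the number of vertices that must be deleted to bring the treewidth below $w$. On graphs that can be oriented with bounded out-degree, a constant $K$ suffices for a version that is correct up to constant factors in $w$ and in the loss. On graphs of bounded degree, with $K$ large enough, a comparable loss is also forced on untriangulated networks with small ancestor sets.

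## 1 Introduction

The maximum entropy principle selects, from the probability functions that satisfy an agent's constraints, one whose entropy
$$H(p)=-\sum_v p(v)\log p(v)$$
is greatest. [Williamson 2002] proposed a way of making this manageable. Join two variables when they occur in a common constraint, triangulate the resulting graph, and maximise entropy over the parameters of a Bayesian network on the triangulation.

Triangulation can create large cliques even when every constraint involves only two variables. An agent who cannot store the resulting network can still look for the highest entropy among the networks that she can store and that satisfy her constraints. She need not take their structure from the constraint graph. She might tailor it to the numbers in the constraints, add hidden variables, or exploit zeros in the tables. How much entropy must she give up?

Williamson's converse theorems identify the independencies that the constraint sets guarantee, but they put no price on imposing further ones. This paper finds the worst-case price. There is a simple way to shrink a network, which is to discard some of the values of some of the variables (§3). The main result is that, on every constraint graph, nothing does asymptotically better in the worst case as the number of values grows.

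The proof has two steps. For suitable constraints, each assignment that a small network can generate brings with it a triangulation of the constraint graph (§4). The conditional probabilities along that assignment then supply a way of discarding values, at a cost which the network has already paid in entropy (§5). In §6 I turn to Williamson's second measure of efficiency, the size of the ancestor sets, which needs a different argument. Earlier work is compared in §7.

## 2 Framework and Notation

Let $V=\{A_1,\ldots,A_n\}$, $n\ge2$, be variables with $K\ge2$ values each. An assignment $v$ to $V$ gives $A_i$ the value $v_i$, and $v\sim b$ means that $v$ extends the partial assignment $b$. Logarithms are natural unless marked, and $t_+=\max(t,0)$.

Fix *constraint sets* $C_1,\ldots,C_m$ with union $V$. The *constraint graph* $\mathcal G$ joins two variables when some $C_j$ contains both. A *linear constraint* $\chi_j$ says that the expectation of a given function of the variables in $C_j$ equals, or is at least, a given number. Consistent linear constraints $\chi_1,\ldots,\chi_m$ have a unique maximum entropy function, written $p$.

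A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. Each edge must lie in a bag, and the bags containing any one vertex must form a nonempty subtree. Making every bag complete yields a triangulation, each of whose cliques lies in a bag. The *width* of a graph is the least possible size of a largest bag, so it is the treewidth plus one.

The function $p$ factorises over the cliques of every triangulation of $\mathcal G$ ([Williamson 2002], §§4–5). We need this even when $p$ has zeros, and there is a direct argument. Form $\tilde p$ by dividing the product of the clique marginals of $p$ by the product of its separator marginals in a junction tree. Then $\tilde p$ has the same clique marginals as $p$, so it satisfies the constraints. Also $H(\tilde p)-H(p)=\sum_v p(v)\log(p(v)/\tilde p(v))$, which is positive unless $\tilde p=p$.

A *triangulated network* is a probability function that factorises over the cliques of a triangulated graph. Its vertices are the variables in $V$ together with any finite number of finite-valued hidden variables, and the graph need bear no relation to $\mathcal G$. Its *size* is the number of clique assignments of positive probability, summed over the maximal cliques. Write $q$ for its marginal on $V$. If $q$ satisfies the constraints, the network *loses* $H(p)-H(q)$. Our subject is
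$$\mathrm{Loss}(K,S)=\sup_{\chi}\ \inf_q\ \bigl(H(p)-H(q)\bigr).$$
Here $\chi$ ranges over consistent linear constraints on $C_1,\ldots,C_m$, and $q$ over the marginals of triangulated networks of size at most $S$ that satisfy $\chi$.

## 3 Discarding Values

Keeping only $k_i$ of the $K$ values of $A_i$ shrinks every table in which $A_i$ occurs. Give this the price $\log(K/k_i)$. For real $K,S\ge1$, define
$$P(K,S)=\min\sum_{i=1}^n\log\frac K{k_i},$$
where the minimum is over real numbers $1\le k_i\le K$ and tree decompositions of $\mathcal G$ such that $\prod_{A_i\in B}k_i\le S$ for each bag $B$. Substituting $k_i=K^{x_i}$ gives
$$P(K,K^w)=\rho_w\log K,\qquad \rho_w=\min\sum_i(1-x_i). \tag{1}$$
The second minimum is over weights $x_i\in[0,1]$ and tree decompositions whose bags have weight at most $w$. The number $\rho_w$ depends only on $\mathcal G$ and $w$. It is nonincreasing in $w$, and rescaling the weights shows that it is continuous for $w>0$.

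For an integer $k\ge1$, let $\tau_k$ be the least number of vertices whose deletion leaves width at most $k$. Then
$$\tfrac12\tau_{2k}\le\rho_k\le\tau_k. \tag{2}$$
For the second inequality, give the deleted vertices weight 0 and add them to every bag. For the first, delete the vertices of weight below $1/2$.

Suppose, for example, that the constraint sets are $\{A_1,A_2,A_6\}$, $\{A_1,A_3,A_5\}$ and $\{A_2,A_3,A_4\}$. The graph is already triangulated, and its tables have $K^3$ entries. To reach $K^2$ by deleting whole variables one must delete two. But keeping $\sqrt K$ values of each of $A_1,A_2,A_3$ also works, at price $\frac32\log K$. Each constraint set must shed one unit of weight and no variable lies in all three, so $\rho_2=3/2$.

Discarding values may violate the constraints. One hidden variable repairs this.

**Theorem 3.1** For $S\ge1$, any consistent linear constraints are satisfied by a triangulated network of size at most $n(m+1)S$ that loses at most $P(3K,S)$.

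**Proof:** Take numbers $k_i$ and a triangulation attaining $P(3K,S)$. Split the values of $A_i$ into $\lceil K/\lfloor k_i\rfloor\rceil\le3K/k_i$ blocks, each of size at most $k_i$. A choice of one block for each variable is a *box*. There are at most $e^{P(3K,S)}$ boxes.

For each box $\beta$ with $p(\beta)>0$, let $p_\beta$ be $p$ conditioned on $\beta$. Conditioning multiplies $p$ by functions of single variables, so $p_\beta$ still factorises over the triangulation. By the chain rule,
$$\sum_\beta p(\beta)H(p_\beta)\ge H(p)-P(3K,S).$$

Consider the probability vectors $\lambda$ for which $\sum_\beta\lambda_\beta p_\beta$ gives the $m$ constrained expectations the same values as $p$ does. They form a polytope, defined by nonnegativity and $m+1$ equations, which contains $(p(\beta))_\beta$. The linear function $\sum_\beta\lambda_\beta H(p_\beta)$ is maximised at a vertex, and a vertex has at most $m+1$ nonzero coordinates. The corresponding mixture $q$ satisfies the constraints, and by concavity $H(q)\ge H(p)-P(3K,S)$.

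Add to every clique a hidden variable naming the box. There are at most $n$ maximal cliques, each now with at most $(m+1)S$ assignments of positive probability. ■

## 4 From Networks to Triangulations

For the lower bound only the set of assignments that a network can generate will matter. It is convenient to allow a wider class of representations.

A *circuit* is a rooted directed acyclic graph of *gates* joined by *wires*. Each leaf gives a value to one variable. The *scope* of a gate is the set of variables at the leaves below it, and the root has scope $V$. Every other gate is either a *union*, whose children have equal scopes, or a *product*, whose children have disjoint scopes. The *size* of the circuit is its number of gates and wires.

A *parse tree* starts at the root and follows one child of each union and every child of each product. It has exactly one leaf for each variable, so it spells out an assignment. These assignments are the *outputs* of the circuit. If two parse trees contain a gate, we may *splice* them there: replacing the part below that gate in one by the part below it in the other gives another parse tree.

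The following translation is standard (see [Darwiche 2003]).

**Lemma 4.1** If $q$ comes from a triangulated network of size $S$, then the assignments with $q(v)>0$ are the outputs of a circuit of size at most $4nS$.

**Proof:** A full assignment has positive probability just when all its clique restrictions do. Root a junction tree, and allot each $A_i$ to one clique containing it. Drop the subtrees to which nothing is allotted. This is harmless, because every separator assignment of positive probability extends into them.

Make a product gate for each positive clique assignment. Make a union gate for each positive assignment to the separator above a clique, the root clique having an empty separator. The children of a union are the assignments to that clique which extend it. The children of a product are leaves for its allotted variables and the matching unions of its child cliques. They number at most $n$. So there are at most $2S$ internal gates, $nS$ leaves and $(n+1)S$ wires. ■

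For a gate or wire $t$, let $D_i(t)$ be the set of values that $A_i$ takes in parse trees containing $t$.

**Lemma 4.2** In any parse tree the following hold.

(a) If a wire $e$ has ends $g$ and $g'$, with $g$ nearer to the leaf of $A_i$, then $D_i(g)=D_i(e)\subseteq D_i(g')$.

(b) If $i\ne j$ and the gate $g$ lies on the path between the leaves of $A_i$ and $A_j$, then every pair in $D_i(g)\times D_j(g)$ occurs in some output.

**Proof:** (a) A parse tree containing $e$ contains both its ends, so only $D_i(g)\subseteq D_i(e)$ needs proof. Let $T_0$ be the given parse tree, and let $T$ be any parse tree containing $g$. If $g$ is the lower end of $e$, put the part of $T$ below $g$ into $T_0$. If $g$ is the upper end and is a product, then $T$ already contains $e$. If $g$ is the upper end and is a union, then $A_i$ is outside its scope, and we put the part of $T_0$ below $g$ into $T$. In each case we obtain a parse tree that contains $e$ and agrees with $T$ on $A_i$.

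(b) Take parse trees through $g$ realising the two values. If just one of $A_i,A_j$ is in the scope of $g$, splice them at $g$. Otherwise $g$ is the product at the top of the path, and we splice at its child whose scope contains $A_i$. ■

Next we choose the constraints. Put $\ell=4n^2\log K$. There is a relation $R$ on the $K$ values such that

- $R$ omits at most $K^2/n^2$ ordered pairs, and
- whenever $X\times Y\subseteq R$, one of $X,Y$ has at most $\ell$ elements.

To see this, omit each pair independently with probability $1/(2n^2)$. The first property fails with probability at most $1/2$. With $r=\lfloor\ell\rfloor+1$, the second fails with probability at most $(K^r/r!)^2e^{-r^2/(2n^2)}\le1/4$.

Call $v$ a *solution* if $(v_i,v_j)\in R$ for every edge $A_iA_j$ of $\mathcal G$ with $i<j$. Let each constraint say that, with probability 1, this holds for all the edges within its constraint set. Then $p$ is uniform on the solutions. There are fewer than $n^2/2$ edges, so at least half of all assignments are solutions, and
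$$H(p)\ge n\log K-\log2. \tag{3}$$

Write $B(t)=\{A_i:|D_i(t)|\le\ell\}$ for the set of variables that $t$ nearly determines.

**Lemma 4.3** Suppose every output of a circuit is a solution. Take any parse tree, and regard both its gates and its wires as nodes. Then the bags $B(t)$ form a tree decomposition of $\mathcal G$.

**Proof:** At the leaf of $A_i$ the set $D_i$ is a singleton, and by Lemma 4.2(a) it can only grow as we move away. So the bags containing $A_i$ form a nonempty subtree.

Let $A_iA_j$ be an edge. Follow the path from the leaf of $A_i$ to that of $A_j$, and let $g$ be the last gate on it with $A_i\in B(g)$. If $g$ is the leaf of $A_j$, its bag contains both variables. Otherwise let $g'$ be the next gate. We have $|D_i(g')|>\ell$, so Lemma 4.2(b) and the choice of $R$ give $|D_j(g')|\le\ell$. The wire $e$ between the two gates has $D_i(e)=D_i(g)$ and $D_j(e)=D_j(g')$. Hence $B(e)$ contains both variables. ■

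## 5 From Triangulations to Lost Entropy

Different outputs may yield different decompositions, so we argue one assignment at a time. For a probability function $q$, put $q_i(v)=q(v_i\mid v_1\ldots v_{i-1})$, choosing any distribution when the condition has probability zero.

**Lemma 5.1** (a) If $b$ is an assignment to $B\subseteq V$ and $\theta>0$, then the $q$-probability that $v\sim b$ and $\prod_{A_i\in B}q_i(v)<\theta$ is at most $\theta$.

(b) $\displaystyle \mathbb E_q\sum_i\bigl(\log(Kq_i(v))-1\bigr)_+\le n\log K-H(q)$.

**Proof:** (a) We have $q(v)=\prod_iq_i(v)$. Summing out the variables from last to first gives $\sum_{v\sim b}\prod_{A_i\notin B}q_i(v)=1$, and the claim follows.

(b) For $r\ge0$ we have $r(\log r-1)_+\le r\log r-r+1$. Fix $v_1,\ldots,v_{i-1}$, put $r=Kq_i(v)$, and average over the $K$ values of $v_i$. Since $r$ averages to 1, the $i$th term has expectation at most $\mathbb E_q\log(Kq_i(v))$. Now sum over $i$. ■

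**Theorem 5.2** Let $\mathcal G$ be any constraint graph, and suppose that
$$K'=\frac K{22\,n^4\log^2K}\ge1.$$
For the constraints of §4, suppose a circuit of size $S$ outputs only solutions. Then every probability function $q$ on its outputs has
$$H(p)-H(q)\ge P(K',S)-2.$$
Consequently, for $S\ge n(m+1)$,
$$P(K',4nS)-2\ \le\ \mathrm{Loss}(K,S)\ \le\ P\Bigl(3K,\frac S{n(m+1)}\Bigr). \tag{4}$$

**Proof:** Say that an assignment $b$ to a nonempty set $B$ is *listed* if, for some gate or wire $t$, we have $B\subseteq B(t)$ and $b_i\in D_i(t)$ for all $A_i\in B$. At most $S(n\ell)^j$ listed assignments involve exactly $j$ variables.

Put $\eta=1/(2n\log K)$ and $\gamma=n\ell/\eta=8n^4\log^2K$. Note that $K'\gamma\le K/e$. Call $v$ *good* if $q(v)>0$ and
$$\prod_{A_i\in B}q_i(v)\ge\frac1{S\gamma^{|B|}} \tag{5}$$
whenever the restriction of $v$ to $B$ is listed. By Lemma 5.1(a), the assignments that are not good have total probability at most $\sum_{j\ge1}\eta^j\le1/(n\log K)$.

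Fix a good $v$, a parse tree for it, and the decomposition given by Lemma 4.3. Set
$$k_i=\max\Bigl\{1,\ \min\Bigl(K',\frac1{\gamma q_i(v)}\Bigr)\Bigr\}.$$
In any bag $B(t)$ of this decomposition, let $B$ consist of the variables with $k_i>1$. If $B$ is nonempty, then the restriction of $v$ to $B$ is listed, and (5) gives $\prod_{A_i\in B(t)}k_i\le S$. If $B$ is empty, the product is 1. So the $k_i$ are admissible in the definition of $P(K',S)$, and
$$P(K',S)\le\sum_i\log\frac{K'}{k_i}\le\sum_i\bigl(\log(K'\gamma q_i(v))\bigr)_+\le\sum_i\bigl(\log(Kq_i(v))-1\bigr)_+.$$

The last sum is nonnegative for every $v$. Taking expectations, and using Lemma 5.1(b) and $P(K',S)\le n\log K$, we obtain
$$n\log K-H(q)\ge\Bigl(1-\frac1{n\log K}\Bigr)P(K',S)\ge P(K',S)-1.$$
The first claim now follows from (3). Lemma 4.1 and Theorem 3.1 then give (4). ■

**Corollary 5.3** For any fixed constraint sets and any $w>0$,
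$$\lim_{K\to\infty}\frac{\mathrm{Loss}(K,K^w)}{\log K}=\rho_w.$$
Moreover, for each $0<\varepsilon<1$ there is a constant $c$, independent of the constraint sets, such that for all $K\ge(n+m)^c$ and $w\ge1$,
$$(1-\varepsilon)\rho_{(1+\varepsilon)w}\log K-2\ \le\ \mathrm{Loss}(K,K^w)\ \le\ (1+\varepsilon)\rho_{(1-\varepsilon)w}\log K.$$

**Proof:** Rewrite (4) using (1). The ratios $\log K'/\log K$ and $\log(3K)/\log K$ tend to 1, while $\log(4n(m+1))/\log K$ tends to 0. This happens uniformly over $K\ge(n+m)^c$ as $c\to\infty$. The first claim follows by continuity of $\rho_w$, and the second by monotonicity. ■

In our example, networks of size $K^2$ lose $(\frac32+o(1))\log K$ in the worst case, whatever their structure. In general, if $\mathcal G$ has width $\omega$ then $\rho_w\ge\omega-w$. So on a fixed graph, holding the loss to $o(\log K)$ requires size $K^{\omega-o(1)}$. That is the size of Williamson's network on a best triangulation.

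When the graph is sparse, a bounded number of values is enough for a bound of the same form.

**Theorem 5.4** Suppose $\mathcal G$ can be oriented with all out-degrees at most $a$, and that $K\ge J^{a+1}$ for an integer $J\ge3$. Then for $S\ge1$,
$$\mathrm{Loss}(K,S)\ge\tfrac12P(J/e,\,8nS).$$

**Proof:** Give each vertex a label in $\{1,\ldots,J\}$. Let the constraints say that, with probability 1, each variable encodes its own label and those of its out-neighbours, and that each copy agrees with the original. The permitted assignments correspond to label vectors $y$, so $H(p)=n\log J$. Take a network of size at most $S$ that satisfies the constraints, and its circuit from Lemma 4.1. Regard $q$ as a distribution on label vectors.

Say that a gate *fixes* a label if that label has the same value in all parse trees through the gate. In a parse tree, associate with each label the subtree spanned by the leaves of the variables that hold it. These subtrees form a tree decomposition of $\mathcal G$, since the tail of each edge holds both of its labels. A label is fixed at each of those leaves, and by Lemma 4.2(b) it is fixed at every gate between them.

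Apply Lemma 5.1(a) once for each gate. With probability at least $1/2$, every gate whose fixed labels agree with $y$ has $\prod q_i(y)\ge1/(8nS)$, the product being over those labels. For such a $y$ the numbers $k_i=\min(J/e,1/q_i(y))$ are admissible for $P(J/e,8nS)$. Hence
$$P(J/e,8nS)\le\sum_i\bigl(\log(Jq_i(y))-1\bigr)_+ .$$
Now apply Lemma 5.1(b) with $J$ in place of $K$. ■

Take, for instance, the edges of a square grid as the constraint sets, with $K=27$. For $k\le\sqrt n/2$ we have $\tau_k=\Theta(n/k)$: deleting every $k$th column is enough, and each $2k\times2k$ subgrid needs at least $k$ deletions. By (2) and Theorems 3.1 and 5.4,
$$\mathrm{Loss}(27,S)=\Theta(n/\log S)\qquad\text{for } n^3\le S\le e^{c\sqrt n},$$
where $c>0$ is a constant. On a family of bounded-degree expanders, whose width is linear in $n$, a suitable constant $K$ makes the loss linear in $n$ until $S$ is exponential.

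## 6 Small Ancestor Sets

Williamson writes the entropy of a Bayesian network as a sum in which $A_i$ contributes one term for each assignment to $Anc_i$, the set consisting of $A_i$ and its ancestors. The formula holds for every directed acyclic graph, and small ancestor sets are compatible with large width. So an agent might hope to escape §5 by not triangulating at all.

Define the *ancestral size* of a Bayesian network, with hidden variables allowed, to be the largest number of assignments to $Anc_i$ for $A_i\in V$. Here all assignments are counted, whatever their probability.

**Theorem 6.1** Let $\mathcal G$ have maximum degree $d\ge1$, and let $k\ge1$ be an integer.

(a) If $\tau_k>0$, then any consistent linear constraints are satisfied by a network of ancestral size at most $(m+1)K^{k(3+\log_2(n/\tau_k))}$ that loses at most $2\tau_k\log K$.

(b) If $M=\tau_{80dk}>0$ and $K\ge(6n/M)^{8d}$, then there are consistent linear constraints such that every network of ancestral size at most $K^k$ that satisfies them loses at least $M\log K/(32d)$.

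For (b) we need a certificate that a graph is far from having small width. Write $\partial U$ for the set of edges with exactly one end in $U$.

**Lemma 6.2** Let $L\ge1$ be an integer, and let a graph have maximum degree at most $2L$. There is a set $F$ of edges whose removal leaves width at most $4L$, with the following property. Charge each edge of $F$ to one of its ends, and let $\pi(U)$ be the total charge on $U$. Then
$$\pi(U)\le L\quad\Longrightarrow\quad|\partial U|\ge\pi(U).$$

**Proof:** Call a nonempty vertex set $Z$ *reducible* if $|\partial Z|\le2L$ and $Z$ is either a singleton or a disjoint union of two reducible sets. Among partitions into reducible sets, take one whose set $F$ of crossing edges is smallest.

Each part has a binary tree of splits. At a split $Z=Z_1\cup Z_2$, let the bag contain the vertices of each $Z_j$ that have a neighbour outside $Z_j$. At a singleton, let the bag be that singleton. This is a tree decomposition of the part, with bags of size at most $4L$.

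Suppose that $|\partial U_0|<\pi(U_0)\le L$. Subdivide each edge of $F$ by a midpoint, and write $\partial'$ for boundaries in the new graph. Let $T$ be the set of midpoints of the edges charged to $U_0$, so that $|\partial'(U_0\cup T)|=|\partial U_0|$. Among the sets whose midpoints are exactly $T$, choose $U$ with least boundary. Then $|\partial'U|<|T|\le L$.

Let $Z$ be a subset of a single part, so that $|\partial'Z|=|\partial Z|$. The usual cut inequalities bound both
$$|\partial'(Z\cap U)|+|\partial'(Z\cup U)|\qquad\text{and}\qquad|\partial'(Z\setminus U)|+|\partial'(U\setminus Z)|$$
by $|\partial'Z|+|\partial'U|$. The sets $Z\cup U$ and $U\setminus Z$ have the same midpoints as $U$, so their boundaries are at least $|\partial'U|$ in size. Hence $Z\cap U$ and $Z\setminus U$ have boundaries no larger than that of $Z$. By induction along the splits, $Q\cap U$ and $Q\setminus U$ are reducible or empty for every part $Q$.

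An edge leaving a union of some of the sets $Q\cap U$ either has its midpoint in $T$ or contains an edge of $\partial'U$. So every such union has at most $2L$ boundary edges. We may therefore merge all the sets $Q\cap U$, one at a time, into a single reducible set. Together with the sets $Q\setminus U$, and omitting empty sets, this gives a new partition. Each of its crossing edges either contains an edge of $\partial'U$ or is an edge of $F$ with midpoint outside $T$. They number at most $|F|-|T|+|\partial'U|<|F|$, a contradiction. ■

**Proof of Theorem 6.1:** (a) Delete $\tau_k$ vertices to leave width at most $k$. For any positive integer $\delta$, a graph of width at most $k$ on at most $n$ vertices can be cut into components of at most $\delta$ vertices by deleting at most $kn/\delta$ vertices ([Gupta et al. 2019], Lemma 10). Taking $\delta=\lceil kn/\tau_k\rceil$, we obtain a set $W$ of at most $2\tau_k$ vertices whose deletion leaves components of size at most $2kn/\tau_k$.

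Any tree decomposition has a bag whose removal leaves components of at most half the original size. Removing such bags recursively arranges $V\setminus W$ in a rooted forest of depth at most $k(3+\log_2(n/\tau_k))$, in which every edge of $\mathcal G-W$ joins a vertex to one of its ancestors. By §2, $p$ conditional on any assignment to $W$ is a Bayesian network in which the parents of a variable are its ancestors in this forest. Now mix at most $m+1$ of these conditional functions as in Theorem 3.1, using one hidden root of which the variables in $W$ are functions.

(b) Put $L=16dk$ and $\varepsilon=M/(2n)\le1/2$. We shall build a linear code whose nonzero words are all widely spread.

*Step 1: trimming the graph.* Suppose a set $U$ of at least two vertices induces a connected subgraph of width at most $5L$, with $|\partial U|\le\varepsilon|U|$. Delete all edges meeting $U$. Repeat while possible, and call the result $\mathcal G_0$. The sets used are disjoint, so their boundaries contain at most $\varepsilon n$ edges in all.

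Apply Lemma 6.2 to $\mathcal G_0$. Deleting from $\mathcal G$ one end of each of those boundary edges and of each edge of $F$ leaves width at most $5L=80dk$. So
$$|F|\ge M-\varepsilon n=M/2=\varepsilon n.$$
From now on boundaries and degrees refer to $\mathcal G_0$. Call $U$ *light* if $\pi(U)\le L$. A light set induces a subgraph of width at most $5L$, since its charged vertices can be added to every bag. Hence every connected light set of at least two vertices has $|\partial U|>\varepsilon|U|$.

*Step 2: the code.* Let $s=\lfloor(\log_2K)/(4d)\rfloor$. The hypothesis on $K$ gives $2^s\ge4/\varepsilon^2$, and in particular $s\ge4$. Put $4s$ bits on each edge of $\mathcal G_0$. At each vertex $A$, impose $2s\deg A-s\pi(A)$ independent, uniformly random, homogeneous parity checks on the incident bits. There are $s|F|$ more bits than checks.

Let $U$ be connected and light, with at least two vertices and with $e(U)$ internal edges. Call a codeword *bad for $U$* if it vanishes off those internal edges and is nonzero at every vertex of $U$. The expected number of such words is at most
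$$2^{4se(U)}\,2^{-4se(U)-2s|\partial U|+s\pi(U)}\le2^{-s|\partial U|}\le\varepsilon(\varepsilon/4)^{|\partial U|}.$$

To sum over $U$, imagine erasing each edge independently with probability $\varepsilon$. Then $U$ is a component of what remains with probability at least
$$(1-\varepsilon)^{|U|}\varepsilon^{|\partial U|}\ge4^{-\varepsilon|U|}\varepsilon^{|\partial U|}\ge(\varepsilon/4)^{|\partial U|}.$$
There are never more than $n$ components, so these quantities sum to at most $n$. Thus some choice of checks gives at most $\varepsilon n\le|F|$ bad words. Remove each of them by one more check, setting one of its nonzero bits to zero.

Now no nonzero codeword is confined to the internal edges of a light set. For the restriction of such a word to one connected component of its nonzero edges would be a surviving bad word. The code has dimension at least $(s-1)|F|\ge|F|(\log_2K)/(8d)$.

Let the constraints say that, with probability 1, each variable encodes its incident bits, that these pass its checks, and that neighbours agree on their shared edge. This is possible because $2^{4sd}\le K$. Then $p$ is uniform on the code, so
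$$H(p)\ge\frac{|F|\log K}{8d}.$$

*Step 3: the network.* Take a network of ancestral size at most $K^k$ that satisfies the constraints. Let $K_X$ be the number of values of the node $X$, and let $U_X=\{A_i:X\in Anc_i\}$. Call $X$ *heavy* if $U_X$ is not light. Then
$$L\sum_{X\text{ heavy}}\log K_X\le\sum_i\pi(A_i)\sum_{X\in Anc_i}\log K_X\le|F|\,k\log K. \tag{6}$$

Generate the network by drawing, independently for each node, a function from its parents' values to its own value. Every combination of functions of positive probability produces a codeword. Changing the function at a node $X$ that is not heavy affects only the variables in the light set $U_X$. The two resulting codewords can then differ only on the internal edges of $U_X$, so they are equal.

We may therefore fix the functions at all such nodes without changing the codeword produced. The codeword is then determined by the values of the heavy nodes. By (6), $H(q)\le|F|\log K/(16d)$, and so
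$$H(p)-H(q)\ge\frac{|F|\log K}{16d}\ge\frac{M\log K}{32d}.\qquad■$$

On square grids, for example, ancestral size $K^k$ forces a loss of at least a constant times $(n/k)\log K$. This holds whenever $k$ is at most a small constant times $\sqrt n$ and $K$ exceeds a fixed polynomial in $k$.

## 7 Concluding Remarks

The constraint graph determines the independencies that a maximum entropy function is guaranteed to satisfy. We have seen that, for large $K$, it also determines the whole worst-case trade-off between the size of a triangulated network and its entropy.

The closest earlier results concern exact representation. [Berkholz & Vinall-Smeeth 2025] prove that circuits listing all the solutions of a constraint problem can need size $K^{\Omega(\omega)}$ on a graph of width $\omega$. The use of random relations without large rectangles comes from their work. Theorem 5.2 sharpens the exponent to $\omega$, and it determines to leading order in the exponent how many solutions a smaller circuit can list. Reading tree decompositions off parse trees is an idea of [Komarath et al. 2023], developed in [Fan et al. 2024]. They obtain sharp exponents for monotone circuits that compute a whole polynomial, with a separate indeterminate for each constraint entry. In our setting the leaves record only single variables, and the circuit is free to omit most solutions.

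On the side of approximation, [de Colnet & Mengel 2020] use linear codes to prove lower bounds for deterministic circuits approximating particular functions. [Xing et al. 2004] relate the error of cluster mean field approximations to the weight of the edges cut. [Cosson & Shah 2021] give graph-dependent guarantees for tree-reweighted approximations. Corollary 5.3 differs in giving the exact leading term on every graph, against all triangulated networks of a given size. The construction in Theorem 3.1 is a fractional form of cutset conditioning ([Pearl 1988]), combined with Carathéodory's argument.

The code in §6 is of the kind introduced by [Tanner 1981]. That a sampler with few dependencies cannot produce a good code is the theme of [Lovett & Viola 2012]. [Baspin 2023] builds codes on lattices and expanders to show that bounds of this general type are tight or nearly so. Lemma 6.2, whose exchange argument resembles the local search of [Gupta et al. 2019], lets the construction work on every bounded-degree graph without a logarithmic loss in the lower bound.

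These results have limits. They concern the worst constraints on given constraint sets, and particular constraints may be much easier. The lower bounds assume that the constraints are met exactly. This matters in §4, where the uniform function violates each pairwise requirement with probability at most $1/n^2$. The upper bounds show that a good network exists, but they do not find it quickly. Finally, I have not determined the exact loss for fixed small $K$, nor closed the logarithmic gap in ancestral size between the two parts of Theorem 6.1.
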